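\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\E}{{\mathbf E}}
\renewcommand{\P}{{\mathbf P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ep}{\varepsilon}
\newcommand{\F}{{\mathcal F}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Can hotter updates delay mixing?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that a zero-field Ising ferromagnet can stay magnetized forever
although each of its Glauber updates is made far above the critical
temperature. Fix any two distinct temperatures, one of which may be infinite,
and let each update use the hotter one with a fixed probability in $(0,1)$.
We construct periodic, finite-range ferromagnetic couplings on $\Z^2$,
depending on these data, for which the dynamics at either temperature alone
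converges exponentially fast, while the combined dynamics is not ergodic.
On suitable weighted $n$-vertex graphs with bounded degrees and bounded
couplings, the hotter updates raise the mixing time from $O(n\log n)$ steps
to $e^{\Omega(n)}$. Magnetization can also be sustained by any nonconstant,
continuous, periodic variation of a positive temperature, whatever its
amplitude and period, again with couplings chosen to suit it. Thus the
censoring inequality of Peres and Winkler has no analogue for temperature,
even a qualitative one.
\end{abstract}

\section{Introduction}

Heat is expected to destroy memory. For a ferromagnet in equilibrium this is
a theorem: by Griffiths' inequalities \cite{Gr}, raising the temperature or
deleting an edge lowers every correlation. Much less is known for Glauber
dynamics. Peres and Winkler \cite{PW} proved that, from the all-plus state,
extra updates can only bring the system closer to equilibrium. They also
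conjectured that in zero field, passing to a subgraph can only speed up
mixing. A companion conjecture of Peres says that the relaxation time increases
with the couplings. Nacu \cite{Na} proved it for cycles, and Kargin \cite{Ka}
proved monotonicity in the temperature for the complete graph.

These statements suggest a censoring inequality for temperature: starting from
all plus, making some updates hotter should not increase the magnetization.
A far weaker claim is that a ferromagnet which is never cooled to its critical
temperature must eventually forget its initial state. Here we show that even
the weaker claim is false.

In outline, we prove the following, always in zero external field.
\begin{itemize}
\item Let the inverse temperature be common to all sites and periodic in time,
or let it be drawn afresh at each update from a common law. Suppose that its
nonzero values lie in a compact subinterval of $(0,\infty)$. Unless it is
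constant, some periodic finite-range ferromagnet on $\Z^2$ stays magnetized
forever under this dynamics, although its critical temperature is as far below
all the temperatures used as we please.
\item On some weighted graphs with bounded degrees and couplings, the average
of two Glauber chains that each mix in $O(n\log n)$ steps needs $e^{\Omega(n)}$
steps. The two chains differ only in temperature, and the two temperatures can
be prescribed. In particular, the extra updates that cause the delay can be
fair coin flips, added at any given positive rate.
\end{itemize}
The statements are in \S1.2, the construction is in \S\S2--3, and the proofs
are completed in \S\S4--5.

\subsection{Terminology}

A {\bf ferromagnet} is a finite or countable set $V$ of sites with couplings
$J_{uv}=J_{vu}\ge0$. The couplings, and the number of sites coupled to any one
site, are bounded. A ferromagnet on $\Z^2$ is {\bf periodic} if its couplings
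have finite range and are invariant under a sublattice of finite index. The
field at $v$ in a configuration $\sigma\in\{\pm1\}^V$ is
$H_v=\sum_{u\ne v}J_{uv}\sigma_u$.

A {\bf protocol} is a measurable family $(\rho_t)_{t\in\mathbb R}$ of
probability measures on $\{0\}\cup[\beta_0,\beta_1]$, where
$0<\beta_0\le\beta_1<\infty$, which is periodic in $t$ with some period $L$.
A bar denotes the average over a period. The protocol is {\bf nonconstant} if
$\bar\rho$ is not a point mass. There are two main examples:
\begin{enumerate}
\item $\rho_t=(1-q)\delta_\beta+q\delta_{\beta'}$, where $0\le\beta'<\beta$
and $0<q<1$. Up to a time change, this is Glauber dynamics at $\beta$ with
extra, hotter updates interjected.
\item $\rho_t=\delta_{\beta(t)}$, where $\beta(\cdot)$ is positive, continuous,
periodic and not constant.
\end{enumerate}

In the dynamics, each site has a Poisson clock of rate one. A ring at time $t$
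carries independent marks $\beta\sim\rho_t$ and $U$ uniform on $[-1,1]$, and the
spin is set to $+1$ if $U\le\tanh(\beta H_v)$ and to $-1$ otherwise. On $n$
sites, a unit of time corresponds to $n$ steps of the discrete chain. Put
$$
F_t(x)=\int\tanh(\beta x)\,\rho_t(d\beta),\qquad
\theta_t=F_t(\infty)=1-\rho_t(\{0\}),\qquad \mu_t=F_t'(0).
$$
Then, for almost every $t$,
\begin{equation}\label{mean}
\frac{d}{dt}\E\sigma_v(t)=-\E\sigma_v(t)+\E F_t(H_v(t)).
\end{equation}

Using the same clocks and marks for all initial states preserves the
coordinatewise order. We write $\E_+$ and $\P_\pm$ for the dynamics started at
time $0$ from a constant configuration. By spin-flip symmetry,
$\E_+\sigma_v(t)$ is the probability that the processes from all plus and all
minus disagree at $v$ at time $t$. In particular it is non-negative, and the
dynamics forgets its initial state precisely when it tends to $0$ for every $v$.

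\subsection{Main results}

\begin{theorem}\label{lattice}
Fix a nonconstant protocol and a number $B\ge\beta_1$. There are a periodic
ferromagnet on $\Z^2$ and constants $c,C>0$ such that:
\begin{enumerate}
\item[{\rm(a)}] At every constant inverse temperature $\beta\in[0,B]$, we have
$\E_+\sigma_v(t)\le Ce^{-ct}$ for all $v$ and $t$. In particular the Gibbs
measure is unique.
\item[{\rm(b)}] Under the protocol, $\E_+\sigma_v(t)\ge c$ for all $t\ge0$ and
all $v$ in a nonempty periodic set of sites.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{finite}
Fix a nonconstant protocol and a number $B\ge\beta_1$. There are constants
$c,C>0$ and, for infinitely many $n$, a ferromagnet on $n$ sites with degrees
and couplings at most $C$, such that:
\begin{enumerate}
\item[{\rm(a)}] At every constant inverse temperature $\beta\in[0,B]$, the
continuous-time mixing time is at most $C\log n$.
\item[{\rm(b)}] Under the protocol, for all $t\ge0$, in total variation,
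$$
\|\P_+(\sigma(t)\in\cdot)-\P_-(\sigma(t)\in\cdot)\|\ge1-2(t+1)e^{-cn}.
$$
\end{enumerate}
\end{theorem}

The exponential order in (b) is the largest possible, since in any unit of time
all initial states coalesce with probability at least $e^{-O(n)}$.

At constant temperature, uniqueness of the Gibbs measure implies ergodicity
\cite[Chapter IV]{Li}. Theorem~\ref{lattice} therefore gives a characterization.

\begin{corollary}
A protocol is constant if and only if it yields $\E_+\sigma_v(t)\to0$ at every
site of every periodic ferromagnet on $\Z^2$ that has a unique Gibbs measure for
all $\beta\le\beta_1$.
\end{corollary}

Theorem~\ref{finite} also rules out the censoring inequality for temperature.
Condition on the update sites and their temperatures, and cool the updates to
$\beta_1$ one at a time. This produces a deterministic update sequence in which
heating a single update strictly increases the final mean of some spin.

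We stress two limitations. First, the couplings are built to suit the protocol,
and they vary greatly in size. Some restriction is unavoidable: if
$\beta_1\sup_v\sum_uJ_{uv}<1$, then path coupling gives exponential convergence
under every protocol. We make no claim about the uniform nearest-neighbor model.
Second, the conjectures recalled above concern constant temperature, and we do
not settle them. Our results show that they cannot be proved by a comparison
that remains valid when the temperature is changed one update at a time.

\medskip

Ising dynamics with two competing temperatures was studied by Garrido, Labarta
and Marro \cite{GLM}. Stauffer and Vavtar \cite{SV} consider mixing for spin
systems whose interactions change with time. Noise-induced order was found in a
model with multiplicative noise, by mean-field analysis and simulation, by
Van den Broeck, Parrondo and Toral \cite{VPT}; see also Parrondo's paradox
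\cite{HA}. Bennett and Grinstein \cite{BG} emphasized that irreversible dynamics
such as Toom's rule \cite{To} can protect memory. Machado, Zhuang, Yao and
Zaletel \cite{MZYZ} emulate such rules with periodically driven oscillators.
In our setting the Hamiltonian is fixed and ferromagnetic, the temperature is
the only control, and the equilibrium model is disordered at every temperature
used. We know of no earlier example of order under these conditions.

The construction borrows four ideas: the temperature ratchet of Reimann,
Bartussek, H\"au{\ss}ler and H\"anggi \cite{RBHH}; Glauber's observation
\cite{Gl} that mean spins on a path evolve linearly; the fact that a driven
sensor can beat equilibrium limits by averaging over time \cite{BP,GW}; and
Toom's stability theorem.

The ferromagnet will consist of identical finite cells, joined by links so weak
that equilibrium correlations die out quickly from cell to cell. A cell could
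still read its neighbors by averaging their weak field over a long time. In
equilibrium this fails, because the spins that store the average act back on the
spin that senses the field. The main step is to show that a varying temperature
lets us block this back-action.

Rescaling the couplings, we assume from now on that $\beta_1=1$. The protocol is
fixed and nonconstant, so $\bar\theta,\bar\mu>0$, and all constants may depend on
it. We will use the bounds
\begin{equation}\label{sat}
\theta_t\tanh(\beta_0x)\le F_t(x)\le\theta_t,\qquad
\theta_t-F_t(x)\le2e^{-2\beta_0x}\qquad(x\ge0),
\end{equation}
and, for any $L$-periodic function $g\ge0$,
\begin{equation}\label{per}
\int_0^Le^{-r}g(t\pm r)\,dr\ge Le^{-L}\bar g .
\end{equation}

\section{A one-way valve}

We begin with a random walk in a sawtooth landscape. Each tooth consists of
$M-1$ steps of height $1$ that favor moving left, and one step of height $M$ that
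opposes it. At constant temperature the walk would drift to the right. When the
temperature varies, the cost of the large step is set by the hottest updates,
while the gain from the small steps is set by an average. The drift is then
reversed.

Let $M\ge3$. Put $s_i=-M$ if $M$ divides $i$, and $s_i=1$ otherwise. For
$\ell\equiv1\pmod M$ with $\ell>M$, let $Z$ be the following walk on
$\{0,\dots,\ell\}$. It jumps at rate one and is stopped at $0$. From $\ell$ it
moves left. From $0<i<\ell$, at time $t$, it moves left with probability
$(1+F_t(s_i))/2$ and right otherwise.

\begin{lemma}\label{ratchet}
There are $M$ and $C$ such that, for every $\ell$ and every starting point and
time, the expected time that $Z$ spends at any given site before hitting $0$ is
at most $C$. The same constants work if the protocol is run backward.
\end{lemma}

\begin{proof}
Let $\bar F$ be the time average of $F_t(1)$, and let $z=(1+\bar F)/(1-\bar F)$.
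Since $\bar\rho$ is not a point mass, there is a $\beta'\ge0$ with
$\bar\rho([0,\beta'])>0$ and $\tanh\beta'<\bar F$. Thus $e^{2\beta'}<z$.
Until $M$ is chosen, the constants $c,C$ do not depend on it.

Let $W$ be the corresponding walk on $\Z$ with all $s_i=1$. The function
$$
\psi(t)=\tfrac12(1-F_t(1))(z-1)+\tfrac12(1+F_t(1))(z^{-1}-1)
$$
has time average zero, so its integrals are bounded. Since
$z^{W_t}\exp(-\int^t\psi)$ is a martingale, the probability that $W$ ever rises
$j$ steps above its starting point is at most $Cz^{-j}$. Each jump of $W$ is to
the left with probability at least $1/2$. By forcing a fixed number of initial
left steps, we deduce that $W$ never exceeds its starting point with probability
at least $c$.

Call the sites congruent to $1$ modulo $M$ {\em wells}. Start $Z$ at a well
$w>1$, and run it until it reaches $w-M$ (success), reaches $w+M-1$ (failure), or
jumps from $w-1$ to $w$. In the last case we begin a new trial. A trial fails with
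probability at most $Cz^{-M}$. It succeeds if the walk steps to $w-1$, then to
$w-2$, and then reaches $w-M$ without exceeding $w-2$. We have
$$
\tfrac12(1-F_t(M))\ge\tfrac12\rho_t([0,\beta'])\,e^{-2\beta'M},
$$
so by (\ref{per}) a trial succeeds with probability at least $ce^{-2\beta'M}$.
Both bounds are uniform in the starting time. Fix $M$ so large that success
precedes failure with probability at least $3/4$, and so that from the well $1$
the walk hits $0$ before $M$ with probability at least $3/4$.

Now list the wells visited, omitting immediate repetitions. Given the past, this
sequence moves down with probability at least $3/4$, where hitting $0$ counts as
moving down. Each well therefore appears at most twice in expectation. The
expected time to reach the next well in the list is bounded in terms of $M$,
because the probability of a left step is bounded below. Apart from the initial
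stage, a site can be visited only in stages that begin at one of its two nearest
wells. This proves the bound. Nothing in the argument depends on the direction of
time.
\end{proof}

A {\bf valve} is a finite ferromagnet with two marked sites, the {\bf inlet} and
the {\bf outlet}. It will be joined to a larger system at these sites only. The
rest of the system then contributes adapted fields $h(t)$ at the inlet and $g(t)$
at the outlet. The point of the next lemma is that $b$ does not depend on
$\Lambda$.

\begin{lemma}\label{valve}
For every $h_0>0$ there are $b,\gamma,C_0>0$ such that, for every $\Lambda\ge1$,
some valve has the following property. If
$$
|g(r)|\le\Lambda\quad\mbox{and}\quad\P(h(r)<h_0)\le\gamma
\qquad\mbox{for all }r\in[t-C_0\Lambda,t],
$$
then the outlet spin at time $t$ has mean at least $b$, whatever the state at
time $t-C_0\Lambda$.
\end{lemma}

\begin{proof}
{\em Case 1: $\bar\theta=1$.} We may assume that $\theta_t=1$ for all $t$. Take
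$M$ from Lemma~\ref{ratchet}, and let $\ell=(\lceil\Lambda\rceil+k_0)M+1$, where
$k_0$ is a large integer to be chosen. The valve is the path $0,1,\dots,\ell$,
with inlet $0$ and outlet $\ell$. The coupling $J_i$ between $i-1$ and $i$ is
defined by
$$
J_1=M,\qquad J_{i+1}=J_i-s_i .
$$
Then $J_{i+M}=J_i+1$. Hence $J_i\ge i/M$ and $J_\ell\ge\Lambda+k_0$.

Write $u_i(t)=\E\sigma_i(t)$. An odd function of two spins is linear, so for
$0<i<\ell$, equation (\ref{mean}) reads
\begin{equation}\label{bulk}
u_i'=-u_i+a_iu_{i-1}+c_iu_{i+1},
\end{equation}
where
$$
a_i=\tfrac12\big(F_t(J_i+J_{i+1})+F_t(s_i)\big),\qquad
c_i=\tfrac12\big(F_t(J_i+J_{i+1})-F_t(s_i)\big).
$$
For each $i$ these coefficients are bounded away from zero uniformly in $t$. By
(\ref{sat}), $0\le1-a_i-c_i\le2e^{-2\beta_0i/M}$.

At the outlet, (\ref{sat}) gives $F_t(J_\ell x+g)\ge x-\ep$ for $x=\pm1$, where
$\ep=2e^{-2\beta_0k_0}$. At the inlet, write $F_t(Mx+h_0)=c_0x+f$. Here
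$c_0\ge0$, $c_0+f\le1$, and
$$
f=\tfrac12\big(F_t(M+h_0)-F_t(M-h_0)\big)\ge f_0
$$
for some constant $f_0>0$. Taking $\gamma=f_0/4$, we get
\begin{equation}\label{ends}
u_\ell'\ge-u_\ell+u_{\ell-1}-\ep,\qquad u_0'\ge-u_0+c_0u_1+f_0/2 .
\end{equation}

The linear part of (\ref{bulk})--(\ref{ends}) generates a killed random walk,
which we start at $\ell$ at time $t$ and run backward in time. Let $G_i$ be the
expected time it spends at $i$ during the first $C_0\Lambda$ units of time, and
let $p$ be the probability that it survives that long. Since all $u_i\ge-1$,
variation of constants gives
\begin{equation}\label{FK}
u_\ell(t)\ge\tfrac12f_0G_0-\ep G_\ell-p .
\end{equation}

Away from $0$, this walk is $Z$ with added killing, because
$a_i\le(1+F_t(s_i))/2$ and $c_i\le(1-F_t(s_i))/2$. Each visit to $0$ ends in
killing with probability at least $f_0$. By Lemma~\ref{ratchet}, its expected
total time at any site is at most a constant $C_1$ that does not depend on
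$\ell$. Thus
$$
G_\ell\le C_1,\qquad p\le C_1(\ell+1)/(C_0\Lambda).
$$
Choose $i_0$ with $C_1\sum_{i>i_0}2e^{-2\beta_0i/M}\le1/2$. The walk reaches
$\{0,\dots,i_0\}$ before being killed with probability at least $1/2$. Hence,
with probability at least some $c>0$ independent of $\ell$, it reaches $0$ and
stays there for a unit of time. This gives $G_0\ge c-p$.

Now choose $k_0$ to make $\ep C_1$ small, and then $C_0$ to make $p$ small. Both
choices are independent of $\Lambda$, since $\ell+1\le M(k_0+3)\Lambda$. Then
(\ref{FK}) gives $u_\ell(t)\ge f_0c/4$.

\smallskip

{\em Case 2: $\bar\theta<1$.} Now some updates are fair coin flips, and a path on
three sites suffices. Both couplings equal a large number $J$. The inlet is the
middle site and the outlet is one of the ends. The end spins $x_1,x_2$ barely feel
the field $g$, but whenever they disagree, the middle spin $x_0$ responds to $h$.

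Such disagreements are frequent. During $[r-L,r]$, with probability
$c_1=Le^{-2L}(1-\bar\theta)$, the spin $x_2$ is not updated and $x_1$ is updated
exactly once, with $\beta=0$. Thus $\P(x_1(r)\ne x_2(r))\ge c_1/2$ once time $L$
has elapsed. Write $u_i=\E x_i$ and $c_2=\frac12c_1\tanh(\beta_0h_0)$. If $J$ is
large in terms of $\Lambda$, $h_0$ and $\gamma$, then (\ref{mean}) and
(\ref{sat}) give, from that time on,
$$
u_0'\ge-u_0+\theta_t\,\frac{u_1+u_2}2+c_2\theta_t-3\gamma,\qquad
u_i'\ge-u_i+\theta_tu_0-\gamma\quad(i=1,2).
$$

The backward walk for this system jumps at rate $\theta_t$ and is killed at rate
$1-\theta_t$. Its lifetime therefore has a uniform exponential tail. The source
$c_2\theta_t$ contributes $c_2$ times the expected number of jumps out of the
middle site. By (\ref{per}), the expected number of such jumps within time $2L$ is
at least $(Le^{-L}\bar\theta)^2$. As in (\ref{FK}), for $C_0\ge3L$ the mean of the
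outlet spin is at least
$$
c_2(Le^{-L}\bar\theta)^2-C\gamma-Ce^{-cC_0}.
$$
It remains to take $\gamma$ small and $C_0$ large.
\end{proof}

\section{Amplifying a weak signal}\label{cells}

A {\bf $d$-regular network} is a directed graph, with loops and multiple arcs
allowed, in which all in-degrees and out-degrees equal $d$. We turn it into a
ferromagnet by replacing each vertex with a {\bf cell}. The parameters are
$\eta\in(0,1]$, an integer $Q$, a number $K>0$ and a small $\delta>0$. Put
$$
N=\lceil\delta^{-9/2}\rceil,\qquad \Lambda=\delta^3N,\qquad a=1/\bar\mu,\qquad
\omega_0=Le^{-L}\bar\theta,\qquad h_0=\eta\omega_0/8 .
$$
A cell has three parts:
\begin{itemize}
\item the valve given by Lemma~\ref{valve} for $h_0$ and $\Lambda$;
\item a {\bf reservoir} of $N$ spins, any two of which have coupling $a/N$, and
each of which has coupling $\delta^3$ to the outlet;
\item a {\bf transmitter} of $Q$ spins, each of which has coupling $K/(\delta N)$
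to each spin of the reservoir.
\end{itemize}
For each arc $j\to i$, add a coupling $\eta/(dQ)$ between every transmitter spin
of $j$ and the inlet of $i$. The couplings between one cell and all the others
then sum to at most $2\eta$.

The reservoir is a Curie--Weiss model tuned to be critical for the protocol. Its
average spin varies on the scale $\delta$ over times of order $\delta^{-2}$. The
exponent $9/2$ meets two needs: $N\gg\delta^{-4}$ makes the noise in the
reservoir negligible, and $N\ll\delta^{-5}$ makes the valve faster than the
reservoir.

Start from all plus. It is convenient to let the clocks run at negative times
also, while the configuration is held at all plus until time $0$. Let $m_i(t)$ be
the average spin in the reservoir of cell $i$. Given constants $\tau,y_0>0$, put
$T=\tau\delta^{-2}$, and call $[kT,(k+1)T]$ the $k$th {\bf epoch}. Cell $i$ is
{\bf good} in an epoch if $m_i\ge y_0\delta$ throughout it, and {\bf bad}
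otherwise. For small $\delta$, all cells are good in all epochs $k<0$.

\begin{prop}\label{majority}
For every $\eta\in(0,1]$ there are $Q,K,\tau,y_0$ and a positive integer $R$ with
the following property. Given $d$ and $\ep>0$, if $\delta$ is small enough, then
on every $d$-regular network there is a random set of pairs $(i,k)$ with $k\ge0$,
called faults, such that:
\begin{enumerate}
\item[{\rm(i)}] Any finite set $A$ of pairs consists entirely of faults with
probability at most $\ep^{|A|}$.
\item[{\rm(ii)}] Suppose that $(i,k)$ is not a fault, and that at least $2d/3$ of
the arcs into $i$ come from cells that are good in all of the epochs
$k-R,\dots,k-1$. Then $i$ is good in epoch $k$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $b,\gamma,C_0$ be the constants of Lemma~\ref{valve}. Fix $K_0$ with
$\tanh(\beta_0K_0)\ge3/4$, and fix $Q\ge(56/\omega_0)^2/\gamma$. The constants
$\tau,y_0,R$ are chosen in Step 4 and do not depend on $K$ or $d$. We then set
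$K=(K_0+1)/y_0$. Links contribute at most $\eta/Q\le1$ to the field at a
transmitter spin, so this field is at least $K_0$ while the cell is good.

\smallskip

{\em Step 1: a local process that lies below the true one.}
Fix $(i,k)$, and let $t_0=(k-R)T$, $t_1=kT$ and $t_2=(k+1)T$. Fix a set $S$ of
in-neighbors of $i$ that accounts for at least $2d/3$ of the arcs into $i$.

The {\em lower process} lives on the valve and reservoir of $i$ and the
transmitters of its in-neighbors. It starts from all minus at time $t_0$ and uses
the same clocks and marks as the true process, with two changes in the fields.
A transmitter spin uses the field $K_0$ if its cell is in $S$ and $t\le t_1$, and
the field $-\infty$ otherwise; updates with $\beta=0$ remain coin flips.
The reservoir spins treat the transmitter of $i$ as all minus.

If the cells of $S$ are good throughout $[t_0,t_1]$, then by monotonicity the true
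process dominates the lower process on $[t_0,t_2]$. In Steps 2--4 we work with the
lower process. Write $m$ for its average reservoir spin, $x$ for its outlet spin,
and $(\F_t)$ for its filtration. We will show that
\begin{equation}\label{goal}
\P\big(m(t)\ge y_0\delta\mbox{ for all }t\in[t_1,t_2]\big)\to1
\qquad\mbox{as }\delta\to0 .
\end{equation}
All error terms below are uniform in $i$, $k$, $S$ and the network.

\smallskip

{\em Step 2: the outlet is biased.}
Let $t_0\le s$ and $s+L\le r\le t_1$, and put
$\omega=\int_s^re^{-(r-r')}\theta_{r'}\,dr'\ge\omega_0$. Given $\F_s$, the
transmitter spins at time $r$ are independent. By (\ref{mean}) and (\ref{sat}),
their means are at least $\frac34\omega-e^{-(r-s)}$ for cells in $S$, and at least
$-\omega-e^{-(r-s)}$ for other cells. The field $h(r)$ that they exert on the
inlet therefore satisfies
$$
\E[h(r)\mid\F_s]\ge\eta\big(\omega/6-e^{-(r-s)}\big),\qquad
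{\rm Var}(h(r)\mid\F_s)\le\eta^2/Q .
$$
There is a constant $L'\ge L$ such that this mean is at least $\eta\omega_0/7$
when $r-s\ge L'$. Chebyshev's inequality then gives
$\P(h(r)<h_0\mid\F_s)\le\gamma$. The reservoir exerts a field of size at most
$\Lambda$ on the outlet. Put $D=L'+C_0\Lambda=O(\delta^{-3/2})$. By
Lemma~\ref{valve},
\begin{equation}\label{bias}
\hat x(t):=\E[x(t)\mid\F_{t-D}]\ge b\qquad\mbox{for }t_0+D\le t\le t_1 .
\end{equation}

\smallskip

{\em Step 3: the drift of the reservoir.}
The field at a reservoir spin is $am+\xi$, where
$\xi=\delta^3x+O(\delta^{7/2})$. The error accounts for the transmitter and for
the missing self-interaction. Write $m_\pm$ for the positive and negative parts
of $m$. For $|m|\le1$, $|\xi|\le2\delta^3$ and $\beta\in\{0\}\cup[\beta_0,1]$, we
claim that
\begin{equation}\label{taylor}
\tanh\big(\beta(am+\xi)\big)\ge
\beta\big(am+\xi+cm_-^3-Cm_+^3-C\delta^9\big),
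\end{equation}
where $c,C>0$ depend only on the protocol. Indeed, since
$|1-\tanh'(y)|\le y^2$, the left side is at least
$\tanh(\beta am)+\beta\xi-C\beta(\delta^3m^2+\delta^9)$. The difference
$\tanh y-y$ is at least $-y^3/3$ for $y\ge0$, and at least $c|y|^3$ for
$-a\le y\le0$. Finally, Young's inequality bounds $\delta^3m^2$ by a small
multiple of $|m|^3$ plus a multiple of $\delta^9$. This proves (\ref{taylor}).

Averaging (\ref{taylor}) over $\beta$ and over the reservoir, we see that the
drift of $m$ is at least
$$
(a\mu_t-1)m+\mu_t\big(cm_-^3-Cm_+^3+\delta^3x-o(\delta^3)\big).
$$
Since $a\bar\mu=1$, the function $\kappa_t=\exp\int_0^t(1-a\mu_r)\,dr$ is
periodic. It lies in $[\kappa_*,1/\kappa_*]$ for some $\kappa_*>0$. Passing to
$Y(t)=\kappa_tm(t)/\delta$ removes the linear term: for $s\le t$,
\begin{equation}\label{drift}
Y(t)-Y(s)\ge\delta^2\int_s^t\mu_r\big(\Gamma(Y(r))+\kappa_rx(r)-o(1)\big)\,dr
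+{\mathcal M}_t-{\mathcal M}_s .
\end{equation}
Here $\Gamma(y)=c_*y_-^3-C_*y_+^3$, with $c_*,C_*>0$ depending only on the
protocol, and ${\mathcal M}$ is a martingale with ${\mathcal M}_{t_0}=0$.

The jumps of $Y$ have size $O(1/(\delta N))$ and total rate at most $N$. Hence
$\E{\mathcal M}_{t_2}^2=O(\delta^{-4}/N)=o(1)$, and by Doob's inequality
$\sup_t|{\mathcal M}_t|\to0$ in probability.

Next, the bounded, centered variables $x(r)-\hat x(r)$ are uncorrelated at lags
larger than $D$. For $t_0+D\le t\le t_1$, the integral
$$
\delta^2\int_{t_0+D}^t\mu_r\kappa_r\big(x(r)-\hat x(r)\big)\,dr
$$
therefore has variance $O(\delta^2D)=o(1)$. It is a uniformly Lipschitz function
of $\delta^2(t-t_0)$, which ranges over a bounded interval. So it too tends to
$0$ in probability, uniformly in $t$.

Put $b'=\kappa_*b/2$. The interval $[t_0,t_0+D]$ contributes only $o(1)$ through
the term $\kappa_rx(r)$. Combining (\ref{bias}) and (\ref{drift}), we find that
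with probability tending to one,
\begin{align}
Y(t)-Y(s)&\ge\delta^2\int_s^t\mu_r\big(\Gamma(Y)+2b'\big)\,dr-o(1)
&&(t_0\le s\le t\le t_1),\label{up}\\
Y(t)-Y(s)&\ge\delta^2\int_s^t\mu_r\big(\Gamma(Y)-1/\kappa_*\big)\,dr-o(1)
&&(t_1\le s\le t\le t_2).\label{down}
\end{align}

\smallskip

{\em Step 4: the reservoir rises and then holds.}
Choose $y_1>0$ with $C_*(4y_1)^3\le b'$. Then choose $\tau$ and $R$ so that
$$
\tau(b'+1/\kappa_*)\le y_1,\qquad
R\tau\bar\mu>\int_{-\infty}^{4y_1}\frac{dy}{c_*y_-^3+b'},
$$
and put $y_0=\kappa_*y_1$. Assume that (\ref{up}) and (\ref{down}) hold.

Let $\phi$ start at $\phi(t_0)=Y(t_0)<0$, solve
$\phi'=\delta^2\mu_t(c_*\phi_-^3+b')$ until it reaches $4y_1$, and stay constant
afterwards. By the choice of $R$, we have $\phi(t_1)=4y_1$ for small $\delta$.
Whenever $Y<\phi$,
$$
\delta^2\mu_t\big(\Gamma(Y)+2b'\big)\ge\delta^2\mu_t(c_*Y_-^3+b')\ge\phi' .
$$
Apply (\ref{up}) from the last time that $Y\ge\phi$. Since the jumps of $Y$ are
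$o(1)$, this gives $Y(t_1)\ge4y_1-o(1)\ge3y_1$.

While $Y<3y_1$ we have $\Gamma(Y)\ge-b'$. Applying (\ref{down}) from the last time
that $Y\ge3y_1$, we get, for all $t\in[t_1,t_2]$,
$$
Y(t)\ge3y_1-\tau(b'+1/\kappa_*)-o(1)\ge y_1 .
$$
Thus $m(t)\ge y_0\delta$ on $[t_1,t_2]$, which proves (\ref{goal}).

\smallskip

{\em Step 5: faults.}
Declare $(i,k)$ a fault if the event in (\ref{goal}) fails for some admissible
$S$. Then (ii) follows from Step 1. There are at most $2^d$ choices of $S$, so
each pair is a fault with probability at most some $p(\delta)$ that tends to $0$.

Whether $(i,k)$ is a fault depends only on the clocks and marks in cell $i$ and
its in-neighbors during epochs $k-R,\dots,k$. This region overlaps the regions of
at most $\Delta=(d+1)^2(2R+1)$ pairs, including $(i,k)$ itself. Any finite set
$A$ thus contains at least $|A|/\Delta$ pairs whose fault events are independent.
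So (i) holds as soon as $p(\delta)\le\ep^\Delta$.
\end{proof}

\section{Rapid mixing at constant temperature}

At constant temperature the inner structure of the cells is irrelevant, because
block dynamics on cells contracts. We pass from blocks to single sites by the
method of \cite{PW}. We use their Theorem 1.1 in the following form. In a finite
ferromagnet at constant temperature, started from all plus, deleting updates
according to a deterministic schedule makes the law at any time stochastically
larger.

\begin{lemma}\label{static}
Let $B\ge1$ and $\eta=1/(32B)$, and fix the other parameters of \S\ref{cells}.
There are $c,C>0$ such that, on every $d$-regular network and at every constant
$\beta\in[0,B]$, we have $\E_+\sigma_v(t)\le Ce^{-ct}$ for all $v$ and $t$.
\end{lemma}

\begin{proof}
For fixed $t$, the quantity $\E_+\sigma_v(t)$ is a limit of its values on finite
sets of cells with free boundary. It therefore suffices to prove a uniform bound
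for such finite systems.

Consider two configurations outside a cell that differ only on cells whose total
coupling to it is $w$. The corresponding energies differ by at most $2w$. The two
conditional Gibbs measures on the cell thus have density ratio at least
$e^{-4\beta w}$, and total variation distance at most $4\beta w$.

Let $\zeta=1/(8(2d+1))$. Choose $T_0$ so that the dynamics in one cell, with the
outside frozen, is within $\zeta$ of equilibrium at time $T_0$. The choice can be
made uniform in the outside configuration, the initial state and
$\beta\in[0,B]$.

Color the cells with $2d+1$ colors so that distinct linked cells have different
colors. Let the colors take turns of length $T_0$, and censor all updates outside
the current color. Couple the censored processes from all plus and all minus as
follows. If an active cell and its neighbors agree in the two copies at the start
of a turn, keep that cell equal in both. Otherwise couple its two final states
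optimally.

Suppose that at the start of a turn each cell disagrees with probability at most
$p$. Then at the end of the turn, each active cell disagrees with probability at
most
$$
4\beta\cdot2\eta\,p+2\zeta(2d+1)\,p\le p/2 .
$$
After $k$ full rounds, the censored process from all plus therefore has mean spin
at most $2^{-k}$ at every site. Censoring also the incomplete last round, we
conclude that the uncensored process satisfies
$\E_+\sigma_v(t)\le2^{-\lfloor t/((2d+1)T_0)\rfloor}$.
\end{proof}

\section{Proofs of the main theorems}

Throughout this section $\eta=1/(32B)$, and $R$ is given by
Proposition~\ref{majority}.

We use Toom's stability theorem \cite{To} in the following form. Let $\Phi$ be a
monotone, translation-invariant rule that computes a bit at
$(i,k)\in\Z^2\times\Z$ from finitely many bits at earlier times. Suppose that
$\Phi$ is an {\em eroder}: started from finitely many ones, it produces only zeros
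after a finite time. Then for each $\alpha>0$ there is an $\ep>0$ with the
following property. Let $X$ be a random array of bits that vanishes for $k<0$.
Suppose that, for every finite set $A$, the probability that $X$ deviates from the
rule at all points of $A$ is at most $\ep^{|A|}$. Then $\P(X(i,k)=1)\le\alpha$
for all $(i,k)$.

\begin{proof}[\bf Proof of Theorem \ref{lattice}]
Take the $3$-regular network on $\Z^2$ in which $i$ receives arcs from $i$,
$i+e_1$ and $i+e_2$. Place each cell in its own square of a square tiling of
$\Z^2$, leaving any spare sites uncoupled. This is a periodic ferromagnet.
Lemma~\ref{static} gives the bound in (a). Uniqueness follows because every Gibbs
measure is stationary for the dynamics.

Let $\Phi$ assign $1$ to $(i,k)$ if at least two of $i,i+e_1,i+e_2$ have carried
a $1$ at some time in $\{k-R,\dots,k-1\}$. Suppose that during $R$ consecutive
times all ones lie in the triangle $\{i_1\ge0,\ i_2\ge0,\ i_1+i_2\le r\}$. Any
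site with two of its three inputs in this triangle lies in the triangle with $r-1$
in place of $r$. So during the next $R$ times all ones lie in the smaller
triangle. Hence $\Phi$ is an eroder.

Take $\ep$ from Toom's theorem with $\alpha=1/7$, and then $\delta$ from
Proposition~\ref{majority}. Define $X$ recursively: it is $0$ at negative times,
it is $1$ at faults, and elsewhere it follows $\Phi$. By (ii) and induction, cell
$i$ is good in epoch $k$ whenever $X(i,k)=0$. By (i) and Toom's theorem, each cell
is good in each epoch with probability at least $6/7$.

Let $v$ be a transmitter site. While its cell is good, $H_v\ge K_0$. Therefore
$$
\E_+F_t(H_v(t))\ge\theta_t\Big(\frac67\cdot\frac34-\frac17\Big)=\frac{\theta_t}2 .
$$
By (\ref{mean}) and (\ref{per}), $\E_+\sigma_v(t)\ge\min(e^{-L},\omega_0/2)$ for
all $t\ge0$. This proves (b).
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{finite}]
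Fix an even $d\ge648R$; here it matters that $R$ does not depend on $d$. For every
large $n'$ there is a $d$-regular graph on $n'$ vertices whose nontrivial
eigenvalues are at most $3\sqrt d$ in absolute value \cite{Fr}. Replace each edge
by two opposite arcs, and apply Proposition~\ref{majority} with
$\ep=(2e)^{-12R}$. The cells do not depend on $n'$. So $n$ is a fixed multiple of
$n'$, and the degrees and couplings are bounded.

At constant temperature, Lemma~\ref{static} shows that all initial states have
coalesced by time $t$ except with probability $Cne^{-ct}$. This gives (a).

For (b), let $U$ be a set of at most $n'/6$ cells, and let $d_U(i)$ count the arcs
from $U$ into $i$. The eigenvalue bound gives
$$
\sum_i\Big(\frac{d_U(i)}d-\frac{|U|}{n'}\Big)^2\le\frac{9|U|}d .
$$
Hence at most $54n'/d\le n'/(12R)$ cells have $d_U(i)>d/3$. By (i), the
probability that a given epoch contains more than $n'/(12R)$ faults is at most
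$2^{n'}\ep^{n'/(12R)}=e^{-n'}$.

Suppose that each of the epochs $k-R,\dots,k-1$ has at most $n'/(6R)$ bad cells,
and that epoch $k$ has at most $n'/(12R)$ faults. Let $U$ be the set of cells that
are bad in at least one of those $R$ epochs. Then (ii) shows that epoch $k$ also
has at most $n'/(6R)$ bad cells.

We may assume that $T\ge1$. By induction and a union bound over epochs, with
$\P_+$-probability at least $1-(t+1)e^{-n'}$, more than half of the reservoirs
have positive average spin at time $t$. By symmetry, the $\P_-$-probability of
that event is at most $(t+1)e^{-n'}$. This proves (b).
\end{proof}

\end{document}
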